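# Complex Poles Generically Limit the Quasi-banded Structure of the Dual Hessian in Box-Constrained Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual Hessian of a distributed MPC problem with non-delayed couplings decays away from its diagonal. The known decay bound deteriorates as the barrier parameter $\tau$ tends to zero, although experiments suggest that the decay itself does not. We study the worst case for a fixed plant of order at least two, with one coupling constraint per stage and box constraints on states and inputs. The linear costs and the centres of the boxes may vary in time. For an open dense subset of the plants with a non-real pole, however stable, the worst-case bandwidth needed to approximate the Hessian on the central path, with bounded multipliers, has order exactly $\tau^{-1/2}$. The lower bound covers every symmetric banded matrix. For almost every stable plant with a non-real pole, no entrywise decay holds uniformly in the horizon, the data and $\tau$. In contrast, for diagonal costs and in every dimension, an open set of plants with real poles has uniform exponential decay.

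**Keywords** Distributed MPC · Dual decomposition · Banded matrices · Decay of sensitivity · Lower bounds

## 1 Introduction

Dual decomposition splits a distributed Model Predictive Control (MPC) problem into independent subproblems. In [11], logarithmic barriers are used to make the dual function suitable for Newton's method. The price is that a dense dual Hessian must be factorized at every iteration.

In [7], Klintberg and Gros show that this Hessian decays exponentially away from its diagonal when the couplings are non-delayed (see also [8]). They replace it by a diagonal band of itself, the *clipped* Hessian, and analyze the resulting quasi-Newton method. Their estimates rest on [2] and involve the square root of a condition number that can grow like $1/\tau$. Their experiments, however, show no significant dependence on $\tau$ and no difficulty with the definiteness of the clipped Hessian. This raises the question of whether $\tau$ can be removed from the estimates, at least for well-behaved plants.

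Related estimates are known as exponential decay of sensitivity. In [10] and [14], they are derived for dynamic programs under controllability assumptions. In [13], inequality constraints are included, and the rate is uniform under a uniform linear independence constraint qualification. In [15], the rate for linear programs depends on the conditioning of all optimal bases, and its uniformity in the horizon is left open.

The closest negative result that we know of is [9, Theorem I.2], where decay fails for a constrained scalar inventory model. That plant is an integrator, so it has long memory even without constraints.

In this paper, we show that active constraints create long memory in generic oscillatory plants, including arbitrarily stable ones.

### 1.1 Contributions

All results concern problem (1) below, which has state and input boxes with time-varying centres.

- For a class of plants that we call *balanced*, every banded approximation needs bandwidth of order $\tau^{-1/2}$ in the worst case, and the clipped Hessian can be indefinite (Theorem 1). This order also suffices when the multipliers are bounded (Proposition 1).
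- Balanced plants contain an open dense subset of the plants with a non-real pole. They also include every sufficiently fast sampling of almost every continuous-time plant with a non-real pole (Theorem 2).
- For almost every stable plant with a non-real pole, suitable data produce entries of a fixed size arbitrarily far from the diagonal (Theorem 3).
- The hypothesis on the poles cannot be dropped in any dimension. For diagonal costs, an open set of plants with real poles has uniform decay, with no assumption on the active sets (Theorem 4).

The lower bounds hold on the central path of problems with bounded data, a uniform Slater point and uniform strict complementarity. They are worst-case statements over the data, and their constants depend on the plant.

### 1.2 Notations

We write $z_i$ for stage $i$ of a trajectory, $[z]_l$ for a scalar coordinate, $e_l$ for a unit vector and $\rho$ for the spectral radius. Unmarked norms are Euclidean or spectral. A matrix is *$w$-banded* if its entries vanish between stages more than $w$ apart. The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless otherwise stated, they depend only on the matrices $A,B,H,F$ below.

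## 2 Preliminaries

### 2.1 Problem formulation

Fix $n\ge2$ and $m\ge1$. A *plant* is a pair $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, and its *poles* are the eigenvalues of $A$. Let $\mathcal V$ be the space of trajectories $z=(z_1,\dots,z_N)$ with $z_i=(u_i,x_i)$ and
$$x_i=Ax_{i-1}+Bu_i,\qquad x_0=0.$$
Fix also a positive definite stage Hessian $H$ and a nonzero row $F=[F_u\ \ F_x]$. Put $\bar H=I_N\otimes H$ and $\bar F=I_N\otimes F$. We consider $M$ copies of the plant:
$$
\begin{aligned}
\min_{z^1,\dots,z^M\in\mathcal V}\quad&\sum_{k=1}^M \tfrac12 (z^k)^T\bar Hz^k+(q^k)^Tz^k\\
\text{s.t.}\quad&\sum_{k=1}^M\bar Fz^k=0,\qquad \|z^k-a^k\|_\infty\le1 .
\end{aligned}\tag{1}
$$
An *instance* is a choice of $M$, $N$, the costs $q^k$ and the centres $a^k$. We assume that the interior of each box meets $\mathcal V$. This is a problem of the type studied in [7]. In the variables $z^k-a^k$, it has a fixed unit box and known additive disturbances.

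If $F_x=0$, we number the inputs so that $F_ue_1\ne0$. Throughout,
$$b=Be_1,\qquad e=e_n\in\mathbb R^n,\qquad f_0=F_ue_1+F_xb .$$
A plant is *admissible* if $(A,b)$ is controllable and $f_0\neq0$. Admissible plants form an open set of full measure.

### 2.2 The dual Hessian on the central path

In this section, we recall the form of the dual Hessian and show how to prescribe the active set.

We dualize the coupling with $\lambda\in\mathbb R^N$ and add $-\tau\log s$ to the cost for every slack $s=1\pm[z^k-a^k]_l$. Differentiating the optimality conditions of the subproblems gives the Hessian of the convex dual function $d(\lambda,\tau)$:
$$
W=\sum_{k=1}^M\bar FP(\bar H+D_k)\bar F^T,\qquad P(\Phi)=Z(Z^T\Phi Z)^{-1}Z^T. \tag{2}
$$
Here $Z$ is any basis matrix of $\mathcal V$. The matrix $D_k$ is diagonal, and its $l$th entry is the sum of $\tau/s^2$ over the two slacks of coordinate $l$. Formula (2) is the null-space form of [7, Proposition 1]. By the Cauchy–Schwarz inequality,
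$$
\xi^TP(\Phi)\xi=\max_{0\ne z\in\mathcal V}\frac{(\xi^Tz)^2}{z^T\Phi z}. \tag{3}
$$

The map from the first input sequence to $\bar Fz$ is triangular with diagonal $f_0$. Hence $W\succ0$ for admissible plants. We write $W(\tau)$ for the Hessian at the minimizer of $d(\cdot,\tau)$.

An instance is *$\beta$-regular* if:

- $M=2$ and $\|a^k\|_\infty,\|q^k\|_\infty\le1$;
- some feasible point has all slacks at least $1/(2\beta)$;
- at the solution, the inactive slacks are at least $1$ and the active bounds admit multipliers in $[1/\beta,1]$.

**Lemma 1** *Let the plant be admissible, let $\beta\ge1$, and let $S$ be a set of coordinates. Suppose that $v\in\mathcal V$ satisfies $\|v\|_\infty\le\beta$ and $|[v]_l|\ge1$ for $l\in S$. Then there is a $\beta$-regular instance such that, for all $0<\tau\le c/N$,*
$$W(\tau)=2\bar FP(\bar H+D)\bar F^T,$$
*where $D\succeq 0$ is diagonal and*
$$c/\tau\le D_{ll}\le C/\tau\quad(l\in S),\qquad D_{ll}\le C\tau\quad(l\notin S). \tag{4}$$
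*All barrier multipliers $\tau/s$ are at most $2$. The constants depend only on $H$ and $\beta$.*

*Proof* For $l\in S$, set $[a]_l=\operatorname{sign}[v]_l$ and $[q]_l=1/[v]_l$. Set the other entries to zero. Give the two subsystems the data $(a,q)$ and $(-a,-q)$. The solution is zero, with multipliers $1/|[v]_l|$ on $S$, and $(v,-v)/(2\beta)$ is the required feasible point.

At $\lambda=0$, the two barrier subproblems have opposite solutions $z$ and $-z$. Thus $\lambda=0$ minimizes $d(\cdot,\tau)$, and $D_1=D_2=:D$.

Let $\phi$ be the barrier objective of the first subsystem. Assume $\tau\beta\le1/2$ and put $\hat z=\tau v$. At $\hat z$, the gradients of the barrier terms with slack $\tau|[v]_l|$, $l\in S$, cancel $q$ exactly. All other slacks are at least $1/2$. Hence $\|\nabla\phi(\hat z)\|^2\le C\tau^2N$.

Put $\delta=z-\hat z\in\mathcal V$, and let $s,\hat s$ denote corresponding slacks at $z,\hat z$. Since $\nabla\phi(z)^T\delta=0$,
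$$
\delta^T\bar H\delta+\tau\sum\frac{(s-\hat s)^2}{s\hat s}
=-\nabla\phi(\hat z)^T\delta\le\delta^T\bar H\delta+C\tau^2N .
$$
If $C\tau N\le1/2$, every ratio $s/\hat s$ therefore lies in $[1/2,2]$. This gives (4) and the bound on the multipliers. □

## 3 Limits of the quasi-structure

### 3.1 Links

By Lemma 1, a small $\tau$ nearly fixes the coordinates in $S$. In this section, we describe patterns of fixed coordinates that carry a perturbation forward in time.

A *link* consists of a length $L$ and distinct integers $t_1,\dots,t_{n-1}\in[0,L-2]$ such that
$$\Delta=\det[e,A^{t_1}b,\dots,A^{t_{n-1}}b]\ne0 .$$
On a window of $L$ stages, the first input is *free* at the stages $L-t_l$. All other input coordinates, and the first $n-1$ coordinates of $x_L$, are *pinned*.

Since $\Delta\ne0$, any entering state and any pinned values determine a unique trajectory on the window. If the entering state is $e$ and the pinned values are zero, Cramer's rule gives $x_L=\gamma e$, with *gain*
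$$\gamma=\det[A^Le,A^{t_1}b,\dots,A^{t_{n-1}}b]/\Delta. \tag{5}$$

The link is *visible* if $Fz_i\ne0$ at some stage of this trajectory. The first stage is $(0,Ae)$, and the free inputs all vanish only if $A^Le\in\mathbb Re$. A link is therefore visible if
$$F_xAe\ne0,\qquad\text{or}\qquad F_x=0\ \text{ and }\ A^Le\notin\mathbb Re. \tag{6}$$

**Definition 1** A plant is *balanced* if it is admissible and has visible links, possibly equal, with gains $0<|\gamma_-|\le1\le|\gamma_+|$.

### 3.2 Banded approximations and the quasi-Newton method

We now switch between the two links so that a perturbation neither grows nor decays.

**Theorem 1** *Let the plant be balanced. There are $\beta,c,C>0$ such that every sufficiently large horizon $N$ has a $\beta$-regular instance with the following properties. For all $0<\tau\le c/N$, all integers $1\le w\le cN$ and all symmetric $w$-banded matrices $X$:*

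*(a) $\|W(\tau)-X\|\ge c-C\tau w^2$.*

*(b) If $X$ is invertible, then $\rho(I-X^{-1}W(\tau))\ge1-C\tau w^2$.*

*(c) If $w\ge C$ and $\tau wN\le c$, then $W(\tau)$ clipped to $|i-j|\le w$ has a negative eigenvalue.*

*Proof* **Step 1: a trajectory that does not decay.** We construct $g\in\mathcal V$. In the first $n$ stages, steer the state to $e$. Then concatenate links with zero pinned values. After link $j$, the state is $\alpha_je$, where $\alpha_0=1$. For link $j$, use the gain $\gamma_-$ if $|\alpha_{j-1}|\ge1$ and $\gamma_+$ otherwise. By induction,
$$|\gamma_-|\le|\alpha_j|\le|\gamma_+| .$$
Stop when the next link does not fit, and use zero inputs on the boundedly many remaining stages. This gives $J\ge cN$ links and $\|g\|_\infty\le C$. By visibility, link $j$ contains a stage $i_j$ with $|Fg_{i_j}|\ge c$.

For $z\in\mathcal V$, let $p_j$ be the vector of its pinned coordinates in link $j$, and let $p_0$ consist of the first $n-1$ coordinates of $x_n$. Let $S$ be the set of all these coordinates, so that $g$ vanishes on $S$. Let $\eta_j$ be the last state coordinate of $z$ at the end of link $j$, divided by $\alpha_j$, and put $\eta_0=e^Tx_n$.

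The trajectory $z-\eta_{j-1}g$ enters link $j$ in a state whose last coordinate is zero and whose other coordinates belong to $p_{j-1}$. On that link it is therefore a linear function of $(p_{j-1},p_j)$. For every stage $i$ of the link,
$$
\|z_i-\eta_{j-1}g_i\|+|\eta_j-\eta_{j-1}|\le C(\|p_{j-1}\|+\|p_j\|). \tag{7}
$$

**Step 2: the instance.** Choose $v\in\mathcal V$ with $\eta_0=0$ and $p_j=\epsilon_j\mathbf 1$, where $\epsilon_j=\pm1$. Use bounded inputs in the first $n$ stages and zero inputs after the last link. By linearity,
$$\eta_j-\eta_{j-1}=\epsilon_{j-1}\kappa_j+\epsilon_j\kappa_j',$$
where $\kappa_j,\kappa_j'$ are bounded and independent of the signs. Thus
$$\eta_j=\epsilon_0\kappa_1+\sum_{l=1}^{j-1}\epsilon_l(\kappa_l'+\kappa_{l+1})+\epsilon_j\kappa_j' .$$
Choose the signs successively so that each term of the sum opposes the preceding partial sum. Then all $\eta_j$ are bounded, and (7) gives $\|v\|_\infty\le\beta$ with $\beta$ independent of $N$.

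Take the instance of Lemma 1, and write $\Phi=\bar H+D$ and $W=W(\tau)$. By (4),
$$
g^T\Phi g\le CN,\qquad \sum_{j=0}^J\|p_j\|^2\le C\tau\,z^T\Phi z\quad(z\in\mathcal V). \tag{8}
$$

**Step 3: test vectors.** Put $\zeta_j=e_{i_j}/(Fg_{i_j})\in\mathbb R^N$. Then $\zeta_j^T\bar Fg=1$, and (7) gives, for $j<j'$,
$$
|(\zeta_j-\zeta_{j'})^T\bar Fz|\le C\sum_{l=j-1}^{j'}\|p_l\|. \tag{9}
$$
We may assume $4w\le J$. Let $\mathcal C$ consist of the indices $1\le j\le4w\lfloor J/(4w)\rfloor$ whose residue modulo $4w$ lies in $\{1,\dots,w\}$. Then $|\mathcal C|\ge J/8$. Define
$$\xi=\sum_{j\in\mathcal C}\zeta_j,\qquad\xi'=\sum_{j\in\mathcal C}\zeta_{j+2w},\qquad Q_\pm=(\xi\pm\xi')^TW(\xi\pm\xi').$$
The supports of $\xi$ and $\xi'$ are more than $w$ stages apart, so $\xi^TX\xi'=0$. Also $\|\xi\|\|\xi'\|\le CN$.

Taking $z=g$ in (3) gives $Q_+\ge cN$. When (9) is summed over the pairs $(j,j+2w)$, each $p_l$ occurs at most $2w+2$ times. By Cauchy–Schwarz and (8),
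$$|(\xi-\xi')^T\bar Fz|^2\le Cw^2N\sum_l\|p_l\|^2\le C\tau w^2N\,z^T\Phi z .$$
Hence $Q_-\le C\tau w^2N$.

**Step 4: conclusions.** Part (a) follows from $4\xi^T(W-X)\xi'=Q_+-Q_-$.

For (b), suppose that $\rho=\rho(I-X^{-1}W)<1$. The matrix $X^{-1}W$ is similar to the symmetric matrix $W^{1/2}X^{-1}W^{1/2}$. It follows that $X\succ0$ and $(1-\rho)X\preceq W\preceq(1+\rho)X$. The quadratic form of $X$ has the same value at $\xi+\xi'$ and $\xi-\xi'$. Therefore
$$\frac{1-\rho}{1+\rho}\le\frac{Q_-}{Q_+}\le C\tau w^2 .$$

For (c), let $w$ be at least twice the length of either link, and let $j$ be the last index with $i_j\le i_1+w$. Then $1<j\le w+1$. Among the stages $i_1,i_j,i_{j+1}$, only the outer pair is more than $w$ apart.

By (3) and (8), $\sigma=\zeta_1^TW\zeta_1\ge c/N$. By (9), the differences of $\zeta_1,\zeta_j,\zeta_{j+1}$ have squared $W$-norm at most $C\tau w$. If $\tau wN$ is small enough, all $W$-inner products of these three vectors thus lie in $[0.9\sigma,1.1\sigma]$. The clipped quadratic form at $\zeta_1-\zeta_j+\zeta_{j+1}$ is then at most $3.3\sigma-3.6\sigma<0$. □

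*Remark 1* The three parts limit, respectively, Lemma 2, Theorem 2 and Lemma 3 of [7]. The matrix $I-X^{-1}W(\tau)$ is the Jacobian of the quasi-Newton iteration at its fixed point. Its spectral radius is a lower bound on the factor $\|(X-W)X^{-1}\|$, called $f(\mathcal M)$ in [7]. Since $X$ is arbitrary, damping, tapering and diagonal regularization are all covered.

The matching upper bound uses the Chebyshev argument of [2] in a banded basis of $\mathcal V$.

**Proposition 1** *Let the plant be controllable, and suppose that $D_k\preceq\kappa I$ for all $k$, with $\kappa\ge1$. For $0<\varepsilon<1$, there is a symmetric $w$-banded $X$ with*
$$(1-\varepsilon)W\preceq X\preceq(1+\varepsilon)W,\qquad w\le C\sqrt\kappa\,\log(2/\varepsilon).$$

*Proof* Choose $K$ with $(A+BK)^n=0$, and parametrize $\mathcal V$ by $\nu_i=u_i-Kx_{i-1}$. The resulting basis $Z$ is $n$-banded. Both $Z$ and its left inverse $z\mapsto\nu$ are bounded independently of $N$. Hence $G_k=Z^T(\bar H+D_k)Z$ has bounded bandwidth and spectrum in $[c,C\kappa]$.

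A scaled Chebyshev polynomial yields a polynomial $p$ of degree at most $C\sqrt\kappa\log(2/\varepsilon)$ with $|tp(t)-1|\le\varepsilon$ on this interval. Take $X=\sum_k\bar FZp(G_k)Z^T\bar F^T$. □

**Corollary 1** *Fix a balanced plant, and consider the instances whose barrier multipliers at the central point for $\tau$ are at most $2$. As $\tau\to0$, the worst-case bandwidth needed for a symmetric $X$ to achieve $\rho(I-X^{-1}W(\tau))\le1/2$ is $\Theta(\tau^{-1/2})$.*

*Proof* For the upper bound, use Proposition 1 with $\kappa=8/\tau$ and $\varepsilon=1/3$. For the lower bound, use Theorem 1(b) with $N=\lceil\tau^{-3/4}\rceil$. Its instance qualifies by Lemma 1. □

*Remark 2* Part (a) does not rely on $W(\tau)$ becoming singular. Add a third subsystem with $a^3=q^3=0$. The central point remains $\lambda=0$, and $D_3=2\tau I$. The new term in (2) has a positive definite limit as $\tau\to0$. By Proposition 1, it lies within $c/2$ of a matrix of bounded bandwidth. Thus (a) persists for $w\ge C$, with $c/2$ in place of $c$.

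### 3.3 Plants with a non-real pole

In Section 3.2, we assumed a link with gain at least one in modulus. One might expect strongly stable plants to have none. In this section, we show that such links are generic. The mechanism is the loss of controllability under pathological sampling [6].

**Theorem 2**

*(a) The balanced plants contain an open dense subset of the set of plants with a non-real pole.*

*(b) For almost every $(A_c,B_c)$ such that $A_c$ has a non-real eigenvalue, the sampled plant*
$$A=\exp(hA_c),\qquad B=\int_0^h\exp(tA_c)B_c\,dt$$
*is balanced for all sufficiently small $h>0$.*

*Proof* (a) Having a visible link with $|\gamma|>1$ is an open condition, and so is having one with $0<|\gamma|<1$. It suffices to show that each is dense. We show that any prescribed value of $|\gamma|$ can be obtained by an arbitrarily small perturbation.

Let $y^TA=\mu y^T$ with $\mu=r\exp(\mathrm i\theta)$ and $0<\theta<\pi$. After a first perturbation, the plant is admissible, its poles are simple and nonzero, $y^Te\ne0$, and $F_xAe\ne0$ if $F_x\ne0$. These properties survive further small perturbations. Controllability gives $y^Tb\ne0$.

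Keeping the eigenvectors fixed, move the poles slightly so that $\theta=\pi k/p$, with $p$ a large prime and $0<k<p$, and so that $A^p$ has exactly $n-1$ distinct eigenvalues. For $0\le j<p$, put
$$t_l=j+(l-1)p,\qquad L=(n-1)p+1 .$$
The vector $A^jb$ has a nonzero component in each eigenspace of $A^p$. By the Vandermonde determinant, the $n-1$ vectors $A^{t_l}b$ are independent. Since $\mu^p$ is real, they span the kernel of the nonzero real functional
$$\ell(x)=\operatorname{Im}\frac{y^Tx}{\mu^jy^Tb}.$$
Put $\psi=\arg(y^Te/y^Tb)-j\theta$. Then $\Delta\ne0$ exactly when $\sin\psi\ne0$. Since $L\theta\equiv\theta\pmod\pi$, formula (5) gives
$$
|\gamma|=\left|\frac{\ell(A^Le)}{\ell(e)}\right|=r^L\left|\frac{\sin(\psi+L\theta)}{\sin\psi}\right|=r^L|\cos\theta+\sin\theta\cot\psi| . \tag{10}
$$
This takes every positive value as $\psi$ varies.

As $j$ varies, $j\theta$ runs through all multiples of $\pi/p$ modulo $\pi$. Any desired $\psi$ modulo $\pi$ is therefore reached by choosing $j$ and rotating $y^Tb$ through an angle of at most $\pi/p$. This changes $b$ by $O(1/p)$. Finally, $A^Le\notin\mathbb Re$ because $\mu^L$ is not real and $y^Te\ne0$. The link is visible by (6).

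(b) Let $y^TA_c=(\alpha+\mathrm i\omega)y^T$ with $\omega>0$, and put $b_c=B_ce_1$. Outside a null set, the following hold:

- $A_c$ has simple eigenvalues, and $\exp(\pi A_c/\omega)$ has exactly $n-1$ distinct eigenvalues;
- $(A_c,b_c)$ is controllable and $y^Te\ne0$;
- if $F_x\ne0$, then $F_xA_ce$ and $F_xb_c$ are nonzero.

Fix $T>(n-1)\pi/\omega$ with $\sin\omega T\ne0$. For $0\le\sigma<\pi/\omega$, put $\sigma_l=\sigma+(l-1)\pi/\omega$. In (5), replace $A^Le$ by $\exp(TA_c)e$ and $A^{t_l}b$ by $\exp(\sigma_lA_c)b_c$. The computation in (a) shows that the resulting ratio is
$$\exp(\alpha T)(\cos\omega T+\sin\omega T\cot\psi),\qquad\psi=\arg(y^Te/y^Tb_c)-\omega\sigma .$$
Two choices of $\sigma$ give the values $1/2$ and $2$, with nonzero denominators.

Take $L=\lfloor T/h\rfloor$ and $t_l=\lfloor\sigma_l/h\rfloor$. The ratio (5) is invariant under scaling of $b$, and $b/h\to b_c$. For small $h$ we thus obtain two links whose gains tend to $1/2$ and $2$.

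For small $h$, the matrix $A$ has simple eigenvalues and the eigenvectors of $A_c$, so $(A,b)$ is controllable. Expansion to first order in $h$ gives $f_0\ne0$, and gives $F_xAe\neq0$ if $F_x\ne0$. Also $A^Le\notin\mathbb Re$, since $\sin(\omega hL)\ne0$. The plant is therefore admissible and both links are visible. □

*Remark 3* The set $\{\rho(A)<r\}$ is open for every $r>0$. Part (a) thus also holds within any prescribed stability margin.

### 3.4 Entries far from the diagonal

An open dense set need not have full measure. In this section, we show that uniform entrywise decay nevertheless fails for almost every stable plant with a non-real pole.

**Theorem 3** *For almost every plant with $\rho(A)<1$ and a non-real pole, there are $\beta,c>0$ with the following property. For every $w$, there are a $\beta$-regular instance and a stage $j>w+1$ such that*
$$\lim_{\tau\to0}|W(\tau)_{1j}|\ge c .$$

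*Proof* Discarding a null set, we assume that the plant is admissible, that its poles are simple and nonzero, and that only conjugate poles have equal moduli. We also assume that it has a pole $r\exp(\mathrm i\theta)$ with $\theta/\pi$ irrational.

Split $\mathbb R^n=E_>\oplus E_0\oplus E_<$ according to whether the poles have modulus greater than, equal to or less than $r$. Put $p=\dim E_>+1$ and $K=[b,\dots,A^{p-1}b]$, and let $R$ consist of the first $p$ rows of the identity. Outside another null set:

- $R$ is injective on $E_>$ and maps $E_>\oplus E_0$ onto $\mathbb R^p$;
- $RA^sK$ is invertible for every integer $s\ge0$;
- $(I-A)^{-1}B\mathbf 1$ has no zero entry.

For the second item, note that $\det(RA^sK)$ is a nonzero polynomial in $(A,b)$. Indeed, it equals $\pm1$ when $b=e_1$ and $A$ permutes $e_1,\dots,e_p$ cyclically.

We first show that $G_s=(RA^sK)^{-1}RA^s$ is unbounded in $s$. In suitable bases of $\mathbb R^n$ and $\mathbb R^p$,
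$$A=\operatorname{diag}(A_>,rQ,A_<),\qquad R=\begin{bmatrix}I&*&*\\0&\ell&*\end{bmatrix},$$
where $Q$ is the rotation by $\theta$ and $\ell\ne0$ is a row. Hence
$$R_s:=\operatorname{diag}(A_>^{-s},r^{-s})RA^s=\begin{bmatrix}I&0&0\\0&\ell Q^s&0\end{bmatrix}+o(1),$$
so the matrices $R_s$ have uniformly bounded right inverses for large $s$.

Choose $u\ne0$ such that $Ku$ has no component in $E_>$. Since the rotation is irrational, $R_sKu\to0$ along a subsequence. Along it, $(R_sK)^{-1}$ is unbounded, and so is $G_s=(R_sK)^{-1}R_s$.

Fix a large $t_0\ge w+p$. The vectors $A^{t_0}b,\dots,A^{t_0+n-1}b$ form a basis. We can thus choose $s$ such that $\|G_sA^tb\|\ge1$ for some $t\ge t_0$. By stability, there is a last such $t$. Since $A$ is invertible, the Cayley–Hamilton theorem expresses $A^t$ as a combination of $A^{t+1},\dots,A^{t+n}$ with fixed coefficients. Therefore
$$1\le\|G_sA^tb\|\le C, \tag{11}$$
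with $C$ independent of $s$ and $t$.

Set $N=t+1+s$. Leave the first input free at stage $1$ and at stages $t-p+2,\dots,t+1$. Let $S$ consist of all other input coordinates and the first $p$ coordinates of $x_N$. The trajectories that vanish on $S$ form a line. It is spanned by the trajectory $g$ whose first free input is $1$ and whose other free inputs, in reverse order, form the vector $-G_sA^tb$.

Stability and (11) give $\|g\|\le C$, and $Fg_1=f_0$. On the stages $t-p+2,\dots,t+1$, the values $Fg_j$ are a fixed invertible triangular transformation of the last $p$ free inputs, up to an error $O(\|A^{t-p}\|)$. For large $t_0$, (11) therefore gives $|Fg_j|\ge c$ at one of these stages.

For large $N$, a fixed multiple of the response to the constant input $\mathbf 1$ satisfies the hypotheses of Lemma 1, with $\beta$ independent of $N$. Consider that instance and let $\tau\to0$.

For any $\xi$, the vector $z=P(\bar H+D)\xi$ and the number $z^TDz$ stay bounded. By (4), every limit point of $z$ vanishes on $S$, and so is a multiple of $g$. The identity $g^T(\bar H+D)z=g^T\xi$ determines the multiple, since $Dg\to0$. Consequently,
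$$P(\bar H+D)\to\frac{gg^T}{g^T\bar Hg},\qquad W(\tau)_{1j}\to\frac{2f_0\,Fg_j}{g^T\bar Hg}.$$
The last limit has modulus at least $c$. □

### 3.5 Plants with real poles

In this section, we show that Theorems 2 and 3 need their hypothesis on the poles. A nonzero vector of a subspace is *elementary* if its support is minimal under inclusion. We use the following classical result.

**Lemma 2** *Every vector $z$ of a subspace of $\mathbb R^d$ is a sum of elementary vectors $g$ of that subspace, each satisfying $[g]_l[z]_l>0$ whenever $[g]_l\ne0$.*

*Proof* See [12]. □

Elementary vectors are a known tool for bounding projections uniformly over diagonal weights; see [3], and [16] for the uniform norm bound. We use them to obtain decay. To control them, we use an invariant cone argument of the kind familiar from dominated matrix products [1].

**Theorem 4** *For every $n$ and $m$, there is a nonempty open set of stable plants with real poles that has the following property. If $H$ is diagonal, then for every instance, every $\lambda$ and every $\tau>0$,*
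$$|W_{ij}|\le CM\,2^{-|i-j|}.$$

*Proof* **Step 1: the plants.** For an invertible matrix $T$, let $E_d$ be the span of its first $d$ columns and $E_d'$ the span of the others. We say that the subspace $T\operatorname{im}\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$ has *slope* $\|G\|$. The subspaces $\{0\}$ and $\mathbb R^n$ have slope zero.

For index sets $\mathcal I$ and $\mathcal J$, let $X_{\mathcal I}=\{x:[x]_l=0,\ l\in\mathcal I\}$, and let $B_{\mathcal J}$ consist of the columns of $B$ in $\mathcal J$. Put $d_1=\max(d-|\mathcal I|,0)$ and $d_2=\min(d_1+|\mathcal J|,n)$. Choose $(T,B)$ such that, for all $d,\mathcal I,\mathcal J$,
$$\dim(E_d\cap X_{\mathcal I})=d_1,\qquad (E_d\cap X_{\mathcal I})+\operatorname{im}B_{\mathcal J}+E'_{d_2}=\mathbb R^n .$$
For each triple, these are maximal-rank conditions that depend rationally on $(T,B)$. They hold when $T$ is a suitable permutation matrix and $B_{\mathcal J}$ consists of suitable columns of $T$. Hence they hold simultaneously for generic $(T,B)$.

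The intersections here have the smallest possible dimension and the sums the largest, so both vary continuously under perturbation. There are thus a bounded neighbourhood of $(T,B)$, on which $T^{-1}$ is also bounded, and constants $\delta,C_0>0$ with the following properties. Throughout the neighbourhood, for all $\mathcal I,\mathcal J$ and every subspace $V$ of slope at most $\delta$:

(i) $(V\cap X_{\mathcal I})+\operatorname{im}B_{\mathcal J}$ has slope at most $C_0$.

(ii) Either $B_{\mathcal J}u\in V\cap X_{\mathcal I}$ for some $u\ne0$, or $\|u\|\le C_0\operatorname{dist}(B_{\mathcal J}u,V\cap X_{\mathcal I})$ for all $u$.

The two cases in (ii) are $d_1+|\mathcal J|>n$ and $d_1+|\mathcal J|\le n$, with $d=\dim V$.

For $(T,B)$ in this neighbourhood, take
$$A=T\operatorname{diag}(\mu_1,\dots,\mu_n)T^{-1},\qquad0<\mu_l<\varepsilon\mu_{l+1},\quad\mu_n<\varepsilon,$$
where $\varepsilon\le\delta/C_0$ is small. Simple eigenvalues and their eigenvectors vary continuously, so these plants contain an open set. Applying $A^{-1}$ multiplies slopes by at most $\varepsilon$, and $\|A\|=O(\varepsilon)$.

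**Step 2: elementary trajectories decay.** Let $g\in\mathcal V$ be elementary, with stages $g_i=(u_i,x_i)$ and first nonzero stage $k$. Let $\mathcal I_i$ index the zero coordinates of $x_i$, and $\mathcal J_i$ the nonzero coordinates of $u_i$. Let $V_i$ be the space of states at stage $i$ that admit a continuation whose later stages lie in the support of $g$. Then
$$V_N=\mathbb R^n,\qquad V_{i-1}=A^{-1}\big((V_i\cap X_{\mathcal I_i})+\operatorname{im}B_{\mathcal J_i}\big).$$
By (i) and backward induction, every $V_i$ has slope at most $\delta$.

For $i>k$, the first case of (ii) would give a nonzero trajectory that starts at stage $i$ and lies in the support of $g$. This contradicts minimality. Since $x_i=Ax_{i-1}+Bu_i$ lies in $V_i\cap X_{\mathcal I_i}$, the second case gives $\|u_i\|\le C_0\|Ax_{i-1}\|$. For small $\varepsilon$, it follows that
$$\|g_i\|_\infty\le2^{k-i}\|g_k\|_\infty\qquad(i\ge k). \tag{12}$$

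**Step 3: the Hessian decays.** Let $\Phi\succeq hI$ be diagonal, where $h$ is the smallest diagonal entry of $H$. Let $l$ be a coordinate in stage $j$, and put $z=P(\Phi)e_l$. Then $g^T\Phi z=[g]_l$ for all $g\in\mathcal V$.

Decompose $z$ by Lemma 2. To each summand $g$, assign a coordinate $l'$ of largest modulus in its first nonzero stage $k$. All terms of $g^T\Phi z$ are nonnegative, so
$$0<h\,|[g]_{l'}|\,|[z]_{l'}|\le[g]_l .$$
Hence $k\le j$, and (12) gives $|[z]_{l'}|\le2^{k-j}/h$.

The numbers $|[g]_{l'}|$, over the summands assigned to $l'$, add up to at most $|[z]_{l'}|$. Using (12) again,
$$\|z_i\|_\infty\le\frac{m+n}{h}\sum_{k\le\min(i,j)}2^{k-i}2^{k-j}\le\frac{4(m+n)}{3h}\,2^{-|i-j|}.$$
The claim follows from (2). □

## 4 An example

The links in Theorem 2(a) may be long, but short ones occur at every stability margin. For $0<r<1$, let
$$A=\begin{bmatrix}r^4&-r^2\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad F=[1\ \ 0\ \ 0].$$
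The subsystems share a resource through their inputs. The plant is admissible, and its two poles are non-real with modulus $r$.

Take $L=3$ and $t_1=1$, so that $\Delta=-r^4$. The inputs $0,\ r^6-1,\ 0$ produce the states
$$\begin{bmatrix}0\\1\end{bmatrix}\to\begin{bmatrix}-r^2\\0\end{bmatrix}\to\begin{bmatrix}-1\\-r^2\end{bmatrix}\to\begin{bmatrix}0\\-1\end{bmatrix}.$$
This is a visible link with gain $-1$, so Theorem 1 and Corollary 1 apply.

For $r=0.1$, the free response decays at the rate of one decimal digit per stage. However, the only free input has a weak effect on the pinned state coordinate. It must therefore be large, and it restores the perturbation to full size every three stages.

## 5 Conclusions

With time-varying state and input boxes, the dependence on $\tau$ in [7] cannot be removed by a sharper analysis, a better banded approximation or a stability assumption. For an open dense set of plants with a non-real pole, the worst-case bandwidth under bounded multipliers has order exactly $\tau^{-1/2}$. For diagonal costs, decay independent of $\tau$ does hold on an open set of plants with real poles.

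The lower bounds concern banded approximations and worst-case data. They are consistent with the random experiments in [7], and they do not restrict other ways of solving the Newton system. A full classification of the plants with real poles remains open, as does the case of a prescribed time-invariant box without disturbances.
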